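# LESS-VFL Revisited: A Corrected Feature Selection Guarantee with a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main theorem of Castiglia et al. (2023) on LESS-VFL, a three-stage feature selection method for vertical federated learning. **The theorem cannot be proved as stated: both of its parts fail for linear networks with one party.** We prove two corrected versions from two elementary lemmas. The first keeps the algorithm and recovers both parts under explicit conditions on the pre-trained model. The second keeps the assumptions and recovers the published feature removal rate when pre-training returns a near-minimizer of least penalty. In both versions the rate is governed by a Łojasiewicz exponent, which cannot be replaced by an arbitrary number greater than one.

## 1. Introduction

In vertical federated learning (VFL), several parties hold different features of the same samples. Each party maps its features to an *embedding*, and a server predicts the label from the embeddings. Some features may be spurious, and finding them by joint training requires many rounds of communication.

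LESS-VFL (Castiglia et al., 2023, henceforth [C]) does this work locally. After pre-training, the server selects embedding components by group lasso. Each party then reproduces its selected components under a group lasso penalty of its own. Theorem 4.3 of [C] asserts that this removes the spurious features at a polynomial rate. We ask: *How much of this guarantee is true, and how simply can it be proved?*

**Related Work.** The closest earlier analysis is that of Dinh and Ho (2020) for centralized group lasso in analytic networks, on which [C] builds. The use of the Łojasiewicz inequality, and the comparison with an optimal model whose spurious weights have been zeroed, are their ideas. Our Lemma 4.7 compresses their argument into one deterministic inequality. Lemma 4.6 is a standard type of least-squares bound (Lee et al., 1996; Györfi et al., 2002), which we prove directly.

Two other known phenomena lie behind our results. Penalized estimators in non-identifiable models approach the true parameters of least penalty (Knight and Fu, 2000; Yoshida and Yoshida, 2023). Also, the lasso can select a correlated substitute for a true input (Zhao and Yu, 2006). Later work has discussed the privacy of LESS-VFL (Jin et al., 2025), but we know of no other proof or correction of its guarantee. Table 1 compares our argument with the original.

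*Table 1. Structure of the two arguments. Both use the Łojasiewicz inequality.*

| | [C] | This paper |
|---|---|---|
| Intermediate statements | 15 | 2 |
| Of these, imported from Dinh and Ho | 3 | 0 |
| Separate estimates for server and parties | yes | no |
| Separate extension to several parties | yes | no |

**Contributions.**

- We correct both parts of the guarantee for the unchanged algorithm, using one estimate for the server and all parties (Theorem 4.4).
- We show that the last two stages together satisfy the basic inequality of a centralized group lasso. This gives the published rate, with no added assumption, for a specified choice of pre-trained model (Theorem 4.5).
- We give three counterexamples to the published statement (Section 5).

## 2. Problem Formulation and Background

There are $M$ parties, and a sample is $x=(x_1,\dots,x_M)$. The model with parameters $\Theta=(\theta_s,\theta_{1:M})$ is
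$$f(\Theta;x)=h_s\big(\theta_s;h_1(\theta_1;x_1),\dots,h_M(\theta_M;x_M)\big).$$
Each network reads its inputs only through an affine first layer. We write $\pi(\theta)^j$ for the column of first-layer weights on input $j$. The group lasso penalty is $G(\theta)=\sum_j\|\pi(\theta)^j\|$.

**Definition 2.1.** An input of a function is *non-significant* if changing that input alone never changes the value. Otherwise it is *significant*.

Zeroing a column has the same effect as setting its input to zero. Hence, for any output of a network:

- **(S1)** Every significant input has a nonzero column.
- **(S2)** Zeroing the columns of non-significant inputs leaves that output unchanged.

Labels come from a generating model $\Theta^\diamond$. A feature is *spurious* if it is non-significant for $f(\Theta^\diamond;\cdot)$, and $V_m$ denotes party $m$'s columns on spurious features. Let $R(\Theta)=\mathbb E(f(\Theta;x)-y)^2$, and let $R_N$ be the corresponding average over $N$ samples. Define
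$$\mathcal T^*=\{\Theta:R(\Theta)=R(\Theta^\diamond)\},\qquad \mathcal T^*_\phi=\{\Theta\in\mathcal T^*:V_m=0\text{ for all }m\}.$$
The goal is a model $\bar\Theta$ with small Euclidean distance $d(\bar\Theta,\mathcal T^*_\phi)$.

## 3. Algorithm

For a set $I$ of party $m$'s embedding components, let
$$H(\theta_m;\theta_m';I)=\sum_{k\in I}\mathbb E\big(h_m(\theta_m;x_m)^k-h_m(\theta_m';x_m)^k\big)^2,$$
and let $H_N$ be its sample version.

**Stage 1 – Pre-training.** Choose $\hat\Theta$ minimizing $R_N$.

**Stage 2 – Embedding Component Selection.** Choose $\bar\theta_s$ minimizing $R_N(\theta_s,\hat\theta_{1:M})+\lambda_sG(\theta_s)$. Let $\bar{\mathcal K}=\{k:\pi(\bar\theta_s)^k\ne0\}$, and let $\bar{\mathcal K}_m$ be the part belonging to party $m$.

**Stage 3 – Feature Selection.** Each party chooses $\bar\theta_m$ minimizing $H_N(\theta_m;\hat\theta_m;\bar{\mathcal K}_m)+\lambda_mG(\theta_m)$. The output is $\bar\Theta=(\bar\theta_s,\bar\theta_{1:M})$.

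Let $\tilde\Theta$ be a point of $\mathcal T^*$ nearest to $\hat\Theta$. Let $\mathcal K=\bigcup_m\mathcal K_m$ and $\mathcal Z$ be the significant and non-significant inputs of $h_s(\tilde\theta_s;\cdot)$. The server *finds* $\mathcal K$ if $\bar{\mathcal K}=\mathcal K$. A *run* is any choice of these minimizers, since [C] imposes no tie-breaking rule.

## 4. Theoretical Analysis

**Assumption 4.1.** The samples are i.i.d. The input has a positive continuous density on a bounded open set, and $y=f(\Theta^\diamond;x)+\epsilon$ with independent noise $\epsilon\sim\mathcal N(0,\sigma^2)$.

**Assumption 4.2.** The networks are jointly analytic in their parameters and inputs. Each parameter is constrained to $[-A,A]$.

The two boundedness conditions are implicit in [C], which imports lemmas that Dinh and Ho prove under them. Without a parameter bound, Stage 2 need not have a minimizer.

We write $\mathcal E=R-R(\Theta^\diamond)$ and $\mathcal E_N=R_N-R_N(\Theta^\diamond)$, so that $\mathcal E(\Theta)=\|f(\Theta)-f(\Theta^\diamond)\|_{L^2}^2$. By the identity theorem, $\mathcal E$ and $H$ vanish exactly when the functions they compare agree everywhere. Both are analytic in the parameters, being integrals of analytic functions over a bounded set. We use the following classical result.

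**Łojasiewicz inequality** (see Bierstone and Milman, 1988, §6). *Let $E\ge0$ be analytic near a compact cube $W$, and suppose $F=\{\theta\in W:E(\theta)=0\}$ is nonempty. Then there are $c>0$ and $\nu\ge2$ such that*
$$c\,d(\theta,F)^\nu\le E(\theta)\qquad\text{for all }\theta\in W.\tag{1}$$

The exponent can be increased at the cost of decreasing $c$. Our losses are $O(d(\theta,F)^2)$, so an exponent below 2 is possible only when $E\equiv0$.

Let $\mu\ge2$ be an exponent for $\mathcal E$. At $\tilde\Theta$, define the losses
$$E_s(\theta_s)=\mathcal E(\theta_s,\tilde\theta_{1:M}),\qquad E_m(\theta_m)=H(\theta_m;\tilde\theta_m;\mathcal K_m).$$
Let $E_0$ be the restriction of $E_s$ to servers whose $\mathcal Z$-columns vanish. The zero sets $F_s,F_0,F_1,\dots,F_M$ are compact and nonempty, by (S2) in the case of $F_0$. We call $(c,\nu)$ *admissible* for $\tilde\Theta$ if (1) holds for all these losses. Every $\tilde\Theta$ has an admissible pair.

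Throughout, $\lambda_s$ and all $\lambda_m$ lie within fixed factors of a number $\lambda>0$. Constants $C$ may depend on these factors, the architecture, the distribution, the failure probability $\delta$, and a fixed pair $(c,\nu)$. They do not depend on $N$ or on the run.

### 4.1. Main Result

Theorem 4.3 of [C] makes two claims:

1. The $\mathcal K$-columns of $\bar\theta_s$ are nonzero, and its $\mathcal Z$-columns tend to zero.
2. If the server finds $\mathcal K$ and $\lambda=N^{-1/4}$, then for any $\nu>1$, with probability $1-\delta$,
$$d(\bar\Theta,\mathcal T^*_\phi)=O\Big(\sqrt M\,(\log N/N)^{\frac1{4(\nu-1)}}\Big).\tag{2}$$

Each claim needs a further hypothesis.

**Definition 4.3.** The model $\tilde\Theta$ is *irredundant* if every server in $F_s$ has $\mathcal K$ as its set of significant inputs. It is *cancellation-free* if no component $h_m(\tilde\theta_m;\cdot)^k$ with $k\in\mathcal K_m$ depends on a spurious feature.

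**Theorem 4.4.** *Let Assumptions 4.1 and 4.2 hold. Fix $\delta,c>0$ and $\nu\ge2$, and put*
$$\eta=\|\hat\Theta-\tilde\Theta\|,\qquad \rho=\lambda^{\frac1{\nu-1}}+\frac{\eta^2+(\log N)/N}{\lambda}.$$
*For each $N\ge2$, with probability at least $1-\delta$, every run has $\eta\le C(\log N/N)^{1/\mu}$, and every run for which $(c,\nu)$ is admissible satisfies the following. Here $\gamma>0$ depends only on $\tilde\Theta$.*

*(i) If $\tilde\Theta$ is irredundant, then $\|\pi(\bar\theta_s)^k\|\ge\gamma-C\rho$ for $k\in\mathcal K$, and $\|\pi(\bar\theta_s)^l\|\le C\rho$ for $l\in\mathcal Z$.*

*(ii) If the server finds $\mathcal K$ and $\tilde\Theta$ is cancellation-free, then $d(\bar\Theta,\mathcal T^*_\phi)\le C\sqrt M\rho$.*

*(iii) If the server finds $\mathcal K$ and $\tilde\Theta$ is not cancellation-free, then $d(\bar\Theta,\mathcal T^*_\phi)\ge\gamma-C\rho$.*

**The rate.** Take $\lambda=N^{-1/4}$. Then $\rho=O(N^{-1/(4(\nu-1))})$ whenever $\eta=O(N^{-1/4})$. By the bound on $\eta$, the same holds whenever $\mu<8(1-1/\nu)$, and so for every $\mu<4$. In these cases (ii) gives (2) without the logarithm. For arbitrary $\mu$, the choice $\lambda=N^{-1/\mu}$ gives $\rho=O(N^{-1/(\mu(\nu-1))}\log N)$.

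Since $\tilde\Theta$ varies with the sample, asymptotic conclusions require that the constants $c,\nu,\gamma$ involved do not degenerate. The argument in [C] tacitly treats $c$ and $\nu$ this way.

**The hypotheses.** The other conditions are implied by assertions made in the original argument.

- Cancellation-freeness is asserted for all models in [C, Proposition 4.4]. That proposition is false, and (iii) shows that the property is necessary.
- Irredundancy is weaker than the assertion $F_s=\{\tilde\theta_s\}$ in the proof of [C, Lemma B.5].
- The condition $\eta=O(N^{-1/4})$ is weaker than the bound $O(\log N/\sqrt N)$ in [C, Lemma B.4]. That bound is obtained by setting $\mu=1$, which is not a valid exponent.

Our second theorem needs none of these conditions and does not involve $\tilde\Theta$. Define the total penalty and the set of near-minimizers:
$$\Gamma(\Theta)=G(\theta_s)+\sum_mG(\theta_m),\qquad \mathcal A_N=\{\Theta:R_N(\Theta)\le\min R_N+N^{-1/2}\}.$$

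**Theorem 4.5.** *Let Assumptions 4.1 and 4.2 hold, with $\lambda=N^{-1/4}$ and $N\ge2$. With probability at least $1-\delta$, every output of Stages 2 and 3 started from any $\hat\Theta\in\mathcal A_N$ satisfies*
$$d(\bar\Theta,\mathcal T^*_\phi)\le C\Big(N^{-\frac1{4(\mu-1)}}+\Delta\Big),\qquad \Delta=\max\Big\{0,\ \Gamma(\hat\Theta)-\min_{\mathcal T^*}\Gamma\Big\}.$$
*On the same event, if $\hat\Theta$ minimizes $\Gamma$ over $\mathcal A_N$ and $N\ge N_0(\delta)$, then $\Delta=0$.*

For this choice of $\hat\Theta$, the bound (2) holds with $\nu=\mu$, the exponent of [C, Lemma B.2], whether or not the server finds $\mathcal K$. The choice moves selection work into the joint stage, so the theorem does not establish a saving in communication.

### 4.2. Proof Sketch

The complete proofs are in Appendix A. They have three steps:

(a) Replace empirical losses by population losses, up to constant factors.

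(b) Compare the penalized minimizer with an exact fit.

(c) Deduce that the minimizer is near an exact fit whose removable columns vanish.

Step (a) is the following lemma.

**Lemma 4.6.** *With probability at least $1-\delta$, for all parameters and index sets,*
$$|\mathcal E_N-\mathcal E|\le\tfrac12\mathcal E+\kappa,\qquad |H_N-H|\le\tfrac12H+\kappa,\qquad\text{where }\kappa=C(\log N)/N.$$

Step (c) is deterministic.

**Lemma 4.7.** *Let $G$ be the sum of the norms of $p$ disjoint groups of coordinates. Let $\phi$ set some of these groups, possibly none, to zero. Let $F$ be nonempty and compact, with $\phi(F)\subseteq F$. Suppose that $a,\lambda>0$, $\varepsilon\ge0$, $\nu>1$, and*
$$a\,d(\bar\theta,F)^\nu+\lambda G(\bar\theta)\le\lambda G(\theta)+\varepsilon\qquad\text{for all }\theta\in F.\tag{3}$$
*Then $d(\bar\theta,\phi(F))\le C(\lambda^{1/(\nu-1)}+\varepsilon/\lambda)$, where $C$ depends only on $a,p,\nu$.*

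*Proof.* Let $\theta\in F$ be nearest to $\bar\theta$, at distance $r$. Put $v=G(\theta)-G(\phi\theta)$, so that $\|\theta-\phi\theta\|\le v$. Since $G$ is $p$-Lipschitz, applying (3) at $\phi\theta$ gives
$$ar^\nu+\lambda v\le\lambda pr+\varepsilon.$$
Thus $v\le pr+\varepsilon/\lambda$. Also, either $r\le\varepsilon/\lambda$ or $ar^{\nu-1}\le(p+1)\lambda$. The claim follows from $\|\bar\theta-\phi\theta\|\le r+v$. ∎

Step (b) verifies (3). For Theorem 4.4 we do this for each network. For Theorem 4.5 we add the networks' inequalities and obtain (3) for the whole model.

## 5. Counterexamples

Take $M=1$, $A=3$, and $\lambda_s=\lambda_1=\lambda=N^{-1/4}$. The features are independent and uniform on $(-1,1)$. The label is $y=u+\epsilon$, where $u$ is the first feature and $\sigma$ is arbitrary. Both networks are linear:
$$h=Q(Px+p)+q,\qquad f=t(w\cdot h+p')+q'.$$
The first-layer weights are $P$ and $w$. Table 2 defines three models $\Theta^\circ\in\mathcal T^*$.

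*Table 2. In each model $P$ is the identity, $t=1$, and all biases vanish.*

| Example | Features | Embedding $h$ | Server weights $w$ |
|---|---|---|---|
| (a) Cancellation | $(u,z)$ | $(u+z,\ u-z)$ | $(1/2,\ 1/2)$ |
| (b) Redundancy | $u$ | $(u,\ 2u)$ | $(1,\ 0)$ |
| (c) Exponent | $u$ | $u$ | $1$ |

**Proposition 5.1.** *In each example, with probability tending to one, Stage 1 has an exact minimizer with $\tilde\Theta=\Theta^\circ$ and $\eta=O_P(N^{-1/2})$. With probability tending to one, every run from this minimizer behaves as follows.*

*(a) The server finds $\mathcal K=\{1,2\}$, but $d(\bar\Theta,\mathcal T^*_\phi)$ exceeds a positive constant.*

*(b) We have $\mathcal K=\{1\}$ and $\mathcal Z=\{2\}$, but $\bar w_1=0$ and $|\bar w_2|=1/6+o_P(1)$.*

*(c) The server finds $\mathcal K=\{1\}$, but $d(\bar\Theta,\mathcal T^*_\phi)\ge c'N^{-1/4}$ for a constant $c'>0$.*

The proof is in Appendix B.

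**Cancellation.** Example (a) refutes (2) for every $\nu$. The spurious feature $z$ cancels at the server, but the party needs it to reproduce its embedding.

**Redundancy.** Example (b) refutes both halves of the first claim of [C]. The server switches to the non-significant component because it needs a smaller weight.

**Exponent.** Example (c) refutes (2) for $1<\nu<2$, even for an irredundant, cancellation-free model.

## 6. Conclusion

The published guarantee for LESS-VFL is false in its stated generality. Its conclusions can be recovered by restricting the pre-trained model, and its feature removal rate also by specifying how that model is chosen. Both results follow from the same two lemmas. We have not determined whether, for $\lambda=N^{-1/4}$, the conditions on $\eta$ and on the uniformity of $(c,\nu)$ can be removed from the rate in Theorem 4.4.

## A. Proof of Theorems 4.4 and 4.5

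Parameters, features and embeddings range over bounded sets. On these sets all networks, including $f$, have a common Lipschitz constant $L$ in their parameters and inputs.

### A.1. Proof of Lemma 4.6

Let $g=f(\Theta)-f(\Theta^\diamond)$, and choose $B\ge1$ with $|g|\le B$ for all $\Theta$. Then $\mathcal E_N$ is the sample mean of $\xi=g^2-2\epsilon g$, and $\mathbb E\xi=\mathbb Eg^2=\mathcal E$. Put
$$D=\mathbb E\big[(B+2|\epsilon|)^2e^{B(B+2|\epsilon|)}\big]\in[1,\infty).$$
We have $|\xi|\le|g|(B+2|\epsilon|)$ and $e^u\le1+u+u^2e^{|u|}$. By independence of $x$ and $\epsilon$,
$$\mathbb Ee^{t\xi}\le\exp\big((t+Dt^2)\mathcal E\big)\qquad\text{for }|t|\le1.$$
Markov's inequality with $t=\pm1/(2D)$ gives, for each fixed $\Theta$ and $\tau>0$,
$$\Pr\big(|\mathcal E_N-\mathcal E|-\tfrac12\mathcal E>\tau\big)\le2e^{-N\tau/(2D)}.$$

A parameter grid of mesh $1/N$ has polynomially many points. Taking $\tau=C(\log N)/N$ therefore controls the whole grid with probability $1-\delta/2$. The function $|\mathcal E_N-\mathcal E|-\frac12\mathcal E$ has Lipschitz constant at most $C(1+N^{-1}\sum_i|\epsilon^{(i)}|)$. By Markov's inequality, this is bounded by a constant with probability $1-\delta/2$. Moving off the grid then costs $C/N$.

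For $H_N$, apply the same argument with $\epsilon=0$ to each $g=h_m(\theta_m)^k-h_m(\theta_m')^k$, parametrized by $(\theta_m,\theta_m')$, and sum over $k\in I$. Divide $\delta$ among these finitely many applications. ∎

The next two proofs take place on the event of Lemma 4.6.

### A.2. Proof of Theorem 4.4

Since $\mathcal E_N(\hat\Theta)\le0$, we have $\mathcal E(\hat\Theta)\le2\kappa$. The bound on $\eta$ follows from (1).

Put $J_s=\mathcal E_N(\cdot,\hat\theta_{1:M})$. When the server finds $\mathcal K$, also put $J_m=H_N(\cdot\,;\hat\theta_m;\mathcal K_m)$, and let $J_0$ be the restriction of $J_s$ to the domain of $E_0$, with $\bar\theta_0=\bar\theta_s$ and $\lambda_0=\lambda_s$. For each of these indices $b$, the point $\bar\theta_b$ minimizes $J_b+\lambda_bG$.

The population version of $J_b$ is the squared $L^2$ norm of a residual. Replacing $\hat\theta_{1:M}$ by $\tilde\theta_{1:M}$ turns it into $E_b$ and moves the residual by at most $L\eta$. Lemma 4.6 therefore gives
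$$J_b\ge\tfrac14E_b-\tfrac12L^2\eta^2-\kappa\ \text{ everywhere},\qquad J_b\le\tfrac32L^2\eta^2+\kappa\ \text{ on }F_b.$$
By minimality and admissibility, (3) holds for $\bar\theta_b$, $F_b$ and $\lambda_b$, with $a=c/4$ and $\varepsilon=2(L^2\eta^2+\kappa)$. Lemma 4.7 yields
$$d(\bar\theta_b,\phi(F_b))\le C\rho\tag{4}$$
for every map $\phi$ that zeroes a set of columns and satisfies $\phi(F_b)\subseteq F_b$.

*(i)* Let $\phi$ zero the $\mathcal Z$-columns. Irredundancy and (S2) give $\phi(F_s)\subseteq F_s$. By irredundancy, (S1) and compactness, every $\mathcal K$-column has norm at least some $\gamma>0$ throughout $F_s$. Both bounds now follow from (4).

*(ii)* Every point of $F_m$ computes the same $\mathcal K_m$-components as $\tilde\theta_m$, and these do not depend on spurious features. By (S2), the map $\phi$ that zeroes $V_m$ sends $F_m$ into itself. Using (4), choose $\theta_m'\in\phi(F_m)$ within $C\rho$ of $\bar\theta_m$. Using (4) with the identity map, choose $\theta_s'\in F_0$ within $C\rho$ of $\bar\theta_s$.

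The server $\theta_s'$ reads only the components in $\mathcal K$, on which $\theta'_{1:M}$ and $\tilde\theta_{1:M}$ give the same embeddings. Hence $\mathcal E(\Theta')=E_0(\theta_s')=0$. So $\Theta'\in\mathcal T^*_\phi$, and $\|\bar\Theta-\Theta'\|\le C\sqrt{M+1}\,\rho$.

*(iii)* For some $m$, a component in $\mathcal K_m$ depends on a spurious feature. By (S1) and compactness, $\|V_m\|\ge\gamma>0$ throughout $F_m$. By (4) with the identity map, $\bar\theta_m$ has $\|V_m\|\ge\gamma-C\rho$. The claim follows because $V_m=0$ on $\mathcal T^*_\phi$. ∎

*Remark.* One may instead read "finds $\mathcal K$" as meaning that Stage 3 is given $\mathcal K$, although the $\mathcal Z$-columns need not vanish exactly. For irredundant $\tilde\Theta$, the proof of (ii) covers this reading by taking $\theta_s'\in\phi(F_s)$ from (i).

### A.3. Proof of Theorem 4.5

Put $D_s=\mathcal E(\bar\theta_s,\hat\theta_{1:M})$ and $D_m=H(\bar\theta_m;\hat\theta_m;\bar{\mathcal K}_m)$. Compare each minimizer with its own pre-trained parameters. At those parameters the server has $\mathcal E_N\le N^{-1/2}$, and each party has $H_N=0$. Lemma 4.6 gives
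$$\tfrac12D_b+\lambda_bG(\bar\theta_b)\le\lambda_bG(\hat\theta_b)+CN^{-1/2},\qquad b\in\{s,1,\dots,M\}.\tag{5}$$
The server $\bar\theta_s$ reads only the components in $\bar{\mathcal K}$, so
$$\mathcal E(\bar\Theta)\le2D_s+2L^2\sum_mD_m.$$
Multiply (5) by $\lambda/\lambda_b$, sum over $b$, and apply (1) to $\mathcal E$. For a constant $a>0$ and every $\Theta\in\mathcal T^*$, we obtain
$$a\,d(\bar\Theta,\mathcal T^*)^\mu+\lambda\Gamma(\bar\Theta)\le\lambda\Gamma(\hat\Theta)+CN^{-1/2}\le\lambda\Gamma(\Theta)+\lambda\Delta+CN^{-1/2}.$$
By (S2), zeroing all $V_m$ maps $\mathcal T^*$ onto $\mathcal T^*_\phi\subseteq\mathcal T^*$. Lemma 4.7 gives the stated bound, because $N^{-1/2}/\lambda=\lambda\le\lambda^{1/(\mu-1)}$.

Finally, $\mathcal E_N\ge-\kappa$ everywhere and $\mathcal E_N=0$ on $\mathcal T^*$. Thus $\mathcal T^*\subseteq\mathcal A_N$ once $\kappa\le N^{-1/2}$. A minimizer of $\Gamma$ over $\mathcal A_N$ then has $\Delta=0$. ∎

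## B. Proof of Proposition 5.1

All assertions below hold with probability tending to one, and limits are in probability.

### B.1. Pre-training

Let $\psi(\Theta)$ be the coefficient vector of the affine function $f(\Theta;\cdot)$. The map $\psi$ is polynomial. Its Jacobian $\Psi$ at $\Theta^\circ$ is surjective, as one sees by varying $q'$ and the first row of $P$. Hence $v\mapsto\psi(\Theta^\circ+\Psi^\top v)$ is a local diffeomorphism at $0$.

The ordinary least-squares coefficients are $\psi(\Theta^\circ)+O_P(N^{-1/2})$. They are therefore attained at a point $\hat\Theta=\Theta^\circ+\Psi^\top v$ of the cube with $v=O_P(N^{-1/2})$. Every model is affine, so $\hat\Theta$ minimizes $R_N$ globally.

For $\Theta\in\mathcal T^*$ we have $\psi(\Theta)=\psi(\Theta^\circ)$. Taylor's theorem then gives $\|\Psi(\Theta-\Theta^\circ)\|\le C\|\Theta-\Theta^\circ\|^2$, and so
$$\|\hat\Theta-\Theta\|^2\ge\|\hat\Theta-\Theta^\circ\|^2+(1-2C\|v\|)\,\|\Theta-\Theta^\circ\|^2.$$
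Thus $\Theta^\circ$ is the unique point of $\mathcal T^*$ nearest to $\hat\Theta$.

### B.2. Example (a)

Since $\tilde\Theta=\Theta^\circ$ is fixed, so are $c,\nu,\gamma$, and $\rho\to0$. The embedding is an invertible linear map. Hence every server in $F_s$ computes $(h^1+h^2)/2$, and $\Theta^\circ$ is irredundant. By Theorem 4.4(i), the server finds $\mathcal K=\{1,2\}$. Both components depend on $z$, so Theorem 4.4(iii) gives $d(\bar\Theta,\mathcal T^*_\phi)\ge\gamma/2$. Since $\delta$ is arbitrary, the probability tends to one.

### B.3. Examples (b) and (c)

Write the pre-trained components as $a_ku+b_k$, and let $j$ index the largest slope. Then $b_k\to0$. In (b), $j=2$ and $(a_1,a_2)\to(1,2)$. In (c), $j=1$ and $a_1\to1$.

A server computing $\alpha u+\beta$ has $\alpha=t\sum_kw_ka_k$. Therefore
$$G(\theta_s)=\sum_k|w_k|\ge\frac{|\alpha|}{3a_j},\tag{6}$$
and equality forces $w_k=0$ for $k\ne j$. For $(\alpha,\beta)$ near $(1,0)$, equality is attained in the cube by $t=3$, $w_j=\alpha/(3a_j)$, $p'=0$ and $q'=\beta-\alpha b_j/a_j$.

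By (6), the Stage 2 objective is bounded below by the scalar lasso objective with penalty $\lambda|\alpha|/(3a_j)$. The unique minimizer of the latter has slope
$$\bar\alpha=\hat\alpha-\frac{\lambda}{6a_jS_N},$$
where $\hat\alpha=1+O_P(N^{-1/2})$ is the least-squares slope and $S_N\to1/3$ is the sample variance of $u$. Its intercept tends to zero, so the lower bound is attained. Every Stage 2 minimizer therefore has slope $\bar\alpha$ and satisfies (6) with equality.

In (b), this gives $\bar w_1=0$ and $|\bar w_2|=\bar\alpha/(3a_2)\to1/6$.

In (c), it gives $\bar w_1\ne0$ and $\bar\alpha=1-(\frac12+o_P(1))\lambda$. The same calculation applies to Stage 3, where an embedding of slope $a'=QP$ has least penalty $|a'|/3$. It gives $a'=a_1-\lambda/(6S_N)\in(0,a_1)$. The final model thus has slope
$$\bar\alpha\,a'/a_1<\bar\alpha\le1-\lambda/3.$$
The slope is Lipschitz in $\Theta$ and equals $1$ on $\mathcal T^*$. Hence $d(\bar\Theta,\mathcal T^*_\phi)\ge c'\lambda$. ∎
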